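\documentclass{article}
\usepackage[a4paper, total={7in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\I}{\mathbf{I}}
\newcommand{\rt}{\varnothing}

\begin{document}

\title{\textbf{Periodic Scenario Trees: A Short Proof of the Necessary and Sufficient Conditions for Robust Stabilization of Polytopic Linear Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work concerns discrete-time linear systems with a measured state whose matrices vary arbitrarily in a polytope. In the absence of constraints, Abdelsalam, Subramanian and Engell proved that such a system is robustly exponentially stabilizable by a linear interpolating tree periodic controller if and only if a family of linear matrix inequalities on a scenario tree is feasible for some period. We give a short, self-contained proof of this theorem. For the necessity part, a solution is written down explicitly from closed-loop trajectories, and each inequality is verified by bounding its matrix from below by a Gram matrix plus a positive definite matrix. The argument needs neither the matrix replacement lemma of the original proof, nor the robustness theorem and the perturbed trajectories used in a later proof for switched systems. It applies to any causal controller that is robustly exponentially stabilizing, and it bounds the required period in terms of the decay constants of that controller. The sufficient conditions for periodic invariance under tree controllers with polyhedral constraints follow in a few more lines.
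\end{abstract}

\section{Introduction}
Linear Matrix Inequalities (LMIs) based on one quadratic Lyapunov function are a standard tool for the robust stabilization of linear systems \cite{Boyd}, but they can be infeasible for a stabilizable system. This gap can be closed by letting the unknown matrices depend on a path of uncertainty realizations. In \cite{LeeDullerud}, an increasing family of LMIs was shown to characterize the stabilizability of switched systems by finite-path-dependent controllers (see also \cite{Lee} for parameter-varying systems). In \cite{Graph}, sufficient LMIs indexed by the edges of a graph were used to design piecewise linear feedback laws.

In \cite{ASE}, Abdelsalam, Subramanian and Engell introduced Linear Interpolating Tree Periodic Controllers (LITPCs) for polytopic systems. An LITPC simulates a scenario tree once per period and interpolates between its nodes during the period. The main result \cite[Theorem 2]{ASE} states that a robustly exponentially stabilizing LITPC exists exactly when certain LMIs, one for each branch of the tree, are feasible for some period, and that every solution yields such a controller. In \cite{ADG1}, Alves Lima, Della Rossa and Girard studied the same LMIs for switched systems, under the name of feedback trees, and showed that they characterize stabilizability by static nonlinear feedback. In \cite{ADG2}, they showed that memory does not enlarge the class of stabilizable switched systems. In both \cite{ASE} and \cite{ADG1}, the difficult part is to produce a solution of the LMIs from a stabilizing controller.

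\subsection{Contributions}
The purpose of this paper is to replace that part by a formula. All results are for discrete-time polytopic systems with a measured state (Assumption \ref{ass}).
\begin{itemize}
\item[1.] An explicit solution of the LMIs is obtained from any causal, robustly exponentially stabilizing controller (Lemma \ref{lem:gram}). This gives a complete proof of \cite[Theorem 2]{ASE} and a bound on the period (Theorem \ref{thm:main}). The only matrix tool is the Schur complement.
\item[2.] The interpolation weights of an LITPC need not be unique. Necessity is proven assuming only that one rule for choosing them is stabilizing, and sufficiency is proven for all rules.
\item[3.] Two companion results of \cite{ASE} also receive short proofs: the criterion for a prescribed period, Lyapunov matrix and set of gains (Lemma \ref{lem:fixed}), and the sufficient conditions for periodic invariance under an LITPC (Theorem \ref{thm:con}). Neither is used in the proof of Theorem \ref{thm:main}.
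\end{itemize}
All proofs are collected in Appendix \ref{app}. They do not invoke any result of \cite{ASE,ADG1,ADG2}. The criteria of \cite{ASE} for static gains are not treated here.

\subsection{Progress Over Existing Results}
We know of two earlier routes to the necessity of the LMIs.

The proof in \cite{ASE} begins with a converse theorem on finite step Lyapunov functions, in which the controller is repeated and truncated to a new period \cite[Theorem 5 and Corollary 3]{ASE}. A quadratic form is then propagated backwards along every scenario. By induction over the tree, the forms that meet at a node are replaced by a common upper bound \cite[Lemma 3]{ASE}. The existence of a suitable bound is the matrix replacement lemma \cite[Lemma 4]{ASE}, whose singular case is handled by a singular value decomposition and several block estimates. A change of variables finally gives the LMIs.

The proof of \cite[Theorem 2]{ADG1} is the closest to ours. It collects the states reached from the coordinate vectors in matrices $X_w$, one for each node $w$, chooses the depth so that these states have norm below $1/\sqrt{n_x}$, and uses the Gram matrices $X_wX_w^T$. We use the same three ingredients, and the credit for them belongs to \cite{ADG1}. That proof defines gains of the form $U_wX_w^{-1}$, where $U_w$ collects the inputs, and so it needs every $X_w$ to be invertible. For this purpose, the controller is first replaced by one that tolerates additive perturbations, using a robustness theorem \cite[Theorem 1]{ADG1} that rests on the Lyapunov theory of \cite{Blanchini}. A perturbation that restores full rank and satisfies an orthogonality condition is then constructed on every branch. The inequalities obtained on the inner branches are non-strict and still have to be made strict. To start this route from an LITPC, one must also remove the memory of the controller, which can be done by the dynamic programming argument of \cite[Theorem 5]{ADG2}.

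Our necessity proof has none of these intermediate steps. It takes $L_w=U_wX_w^T$ directly as the LMI variable, so nothing is inverted and the rank of $X_w$ plays no role. Strictness comes from adding a multiple of the identity to each Gram matrix, so the controller and its trajectories are used as they are. The contribution is this proof. The fact that an arbitrary stabilizing controller forces feasibility can already be deduced by combining \cite{ADG1} and \cite{ADG2}.

Three further ideas are borrowed. Reading the synthesis variables as second moments of states and inputs is familiar from covariance formulations of linear quadratic control \cite{Gattami,Gramlich}. Matrices such as $X_w$ and $U_w$ are closed-loop responses of the kind used in system level synthesis \cite{SLS,Prefix}. The sufficiency part is the usual convexity argument of min-max predictive control \cite{Scokaert}, also used in \cite{ASE}, which we write in terms of norms.

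\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $e_l$ for the $l$-th coordinate vector, $\I$ for an identity matrix and $Co(\cdot)$ for the convex hull. Symmetric matrices are compared in the definiteness order, and vectors are compared entry by entry. For symmetric $S,T>0$ and a square matrix $G$ of the same size, taking the Schur complement of either diagonal block gives
\begin{equation}\label{schur}
\begin{pmatrix} S & SG^T\\ GS & T\end{pmatrix}>0
\quad\iff\quad GSG^T<T
\quad\iff\quad G^TT^{-1}G<S^{-1}.
\end{equation}

\subsection{System Description and Preliminaries}
The plant is
\begin{equation}\label{sys}
x_{t+1}=A_tx_t+B_tu_t,\qquad x_t\in\mathbb{R}^{n_x},\quad u_t\in\mathbb{R}^{n_u},\quad t=0,1,2,\dots
\end{equation}
Its uncertainty is described by known vertices $(\bar A_i,\bar B_i)$, $i\in\Gamma=\{1,\dots,n_d\}$.

\begin{assumption}\label{ass}
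At every time, $(A_t,B_t)=\sum_{i\in\Gamma}\alpha_{t,i}(\bar A_i,\bar B_i)$ with $\alpha_{t,i}\ge0$ and $\sum_{i\in\Gamma}\alpha_{t,i}=1$, and every such sequence may occur. When $u_t$ is chosen, $x_t$ is available and $(A_t,B_t)$ is not.
\end{assumption}

\begin{definition}\label{def:stab}
A controller is \textbf{causal} if $u_t$ is determined by $t$, $x_0$ and the pairs $(A_s,B_s)$ with $s<t$. It is \textbf{robustly exponentially stabilizing} if there are $c\ge1$ and $\lambda\in(0,1)$ such that
\begin{equation}\label{res}
\|x_t\|\le c\lambda^t\|x_0\|
\end{equation}
for all $t\ge0$, all $x_0\in\mathbb{R}^{n_x}$ and all uncertainty sequences.
\end{definition}

Every feedback law $u_t=\kappa_t(x_0,\dots,x_t)$ is causal. No linearity or continuity is required.

\section{Controller Synthesis}
We label the nodes of the scenario tree by words $w$ over the alphabet $\Gamma$. The root is the empty word $\rt$, the length of $w$ is $|w|$, and the children of $w$ are the words $wi$, $i\in\Gamma$. The node $(j,t)$ of \cite{ASE} is the $j$-th word of length $t$ in lexicographic order. In this notation, \cite[Algorithm 1 and Definition 5]{ASE} read as follows.

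\begin{definition}\label{def:litpc}
An \textbf{LITPC} of period $N\ge1$ with gains $K_w\in\mathbb{R}^{n_u\times n_x}$, $|w|<N$, performs the following steps at time $t=mN+k$, $0\le k<N$.
\begin{itemize}
\item[1.] If $k=0$, it computes and stores the tree
\begin{equation}\label{tree}
z_\rt=x_{mN},\qquad z_{wi}=G_{w,i}z_w,\quad\text{where } G_{w,i}=\bar A_i+\bar B_iK_w,\qquad |w|<N,\ i\in\Gamma.
\end{equation}
\item[2.] It selects weights $\beta_w\ge0$, $|w|=k$, with $\sum_{|w|=k}\beta_w=1$ and $x_t=\sum_{|w|=k}\beta_wz_w$.
\item[3.] It applies $u_t=\sum_{|w|=k}\beta_wK_wz_w$.
\end{itemize}
A \textbf{weight rule} is any causal way of making the selection in step 2.
\end{definition}

The first lemma shows that step 2 can always be carried out.

\begin{lemma}\label{lem:hull}
Under Assumption \ref{ass}, for any gains and any weight rule, the tree computed at time $mN$ satisfies
\[
x_{mN+k}\in Co(\{z_w:\ |w|=k\}),\qquad 0\le k\le N.
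\]
\end{lemma}
\begin{proof}
Given in Appendix \ref{app}.
\end{proof}

\subsection{Synthesis of Linear Interpolating Tree Periodic Controllers}
For a period $N$, the unknowns are symmetric $n_x\times n_x$ matrices $S_w>0$ and matrices $L_w\in\mathbb{R}^{n_u\times n_x}$, $|w|<N$. The synthesis conditions are
\begin{equation}\label{lmi}
M_{w,i}:=\begin{pmatrix}
S_w & (\bar A_iS_w+\bar B_iL_w)^T\\
\bar A_iS_w+\bar B_iL_w & S_{wi}
\end{pmatrix}>0,\qquad |w|<N,\ i\in\Gamma,
\end{equation}
with the convention that
\begin{equation}\label{leaf}
S_v:=S_\rt\quad\text{for every leaf } v, \text{ i.e., for } |v|=N.
\end{equation}
For $|w|<N-1$ these are the inequalities (13) of \cite{ASE}, and for $|w|=N-1$ they are the inequalities (14).

Consider any causal controller and a word $w=i_0i_1\cdots i_{k-1}$. Start the closed loop at $x_0=e_l$ and let $(A_s,B_s)=(\bar A_{i_s},\bar B_{i_s})$ for $s<k$. By causality, this determines both $x_k$ and $u_k$. Take these vectors as the $l$-th columns of matrices $X_w\in\mathbb{R}^{n_x\times n_x}$ and $U_w\in\mathbb{R}^{n_u\times n_x}$. Applying \eqref{sys} to each column gives
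\begin{equation}\label{resp}
X_\rt=\I,\qquad X_{wi}=\bar A_iX_w+\bar B_iU_w,
\end{equation}
whether or not the controller is linear.

\medskip
\noindent\textbf{Main Idea:} The matrix $M_{w,i}$ is linear in the unknowns. Disregard \eqref{leaf} for a moment. By \eqref{resp}, the choice $(S_w,L_w)=(X_wX_w^T,\,U_wX_w^T)$ makes every $M_{w,i}$ a Gram matrix, and it decays with the depth if the controller is stabilizing. The choice $(S_w,L_w)=(\gamma^{|w|}\I,\,0)$ with a large $\gamma$ makes every $M_{w,i}$ positive definite. The first choice plus a small multiple of the second is therefore strictly feasible and is smaller at the leaves than at the root. Imposing \eqref{leaf} then only increases $M_{w,i}$.

\begin{lemma}\label{lem:gram}
Under Assumption \ref{ass}, suppose that a causal controller satisfies \eqref{res}, and let $N\ge1$ be such that $\theta:=n_xc^2\lambda^{2N}<1$. Take $\gamma>\max_{i\in\Gamma}\|\bar A_i\|^2$ and put $\varepsilon_k=(1-\theta)\gamma^{k-N}$. Then
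\begin{equation}\label{sol}
S_w=X_wX_w^T+\varepsilon_{|w|}\I,\qquad L_w=U_wX_w^T,\qquad |w|<N,
\end{equation}
is a solution of \eqref{lmi}.
\end{lemma}
\begin{proof}
Given in Appendix \ref{app}.
\end{proof}

In the next theorem, the equivalence of A and C together with the formula for the gains is \cite[Theorem 2]{ASE}.

\begin{theorem}\label{thm:main}
For the unconstrained system \eqref{sys} under Assumption \ref{ass}, the following are equivalent.
\begin{itemize}
\item[A.] Some LITPC, with some weight rule, is robustly exponentially stabilizing.
\item[B.] Some causal controller is robustly exponentially stabilizing.
\item[C.] The LMIs \eqref{lmi} are feasible for some $N\ge1$.
\end{itemize}
For every solution of \eqref{lmi}, the LITPC of period $N$ with the gains
\begin{equation}\label{gains}
K_w=L_wS_w^{-1},\qquad |w|<N,
\end{equation}
is robustly exponentially stabilizing for every weight rule. If B holds with constants $c$ and $\lambda$, then \eqref{lmi} is feasible for every integer $N>\log(c\sqrt{n_x})/\log(1/\lambda)$.
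\end{theorem}
\begin{proof}
Given in Appendix \ref{app}.
\end{proof}

\begin{remark}
The proof in \cite{ASE} treats every scenario of the stored tree as a closed-loop trajectory. This is valid when all admissible weights may occur, but it can fail for one fixed weight rule. Lemma \ref{lem:gram} uses the actual closed-loop trajectories, so Theorem \ref{thm:main} covers both readings of stabilizability by an LITPC.
\end{remark}

\begin{Example}
Let $n_x=n_u=1$, $(\bar A_1,\bar B_1)=(1,1)$ and $(\bar A_2,\bar B_2)=(1,\tfrac12)$. Take $N=2$, $K_\rt=0$, $K_1=-1$ and $K_2=1$. Since $z_1=z_2$, all weights are admissible at odd times. The rule $(\beta_1,\beta_2)=(0,1)$ gives $|x_{2m+2}|\ge\tfrac32|x_{2m}|$. The rule $(\beta_1,\beta_2)=(1,0)$ gives $|x_{2m+2}|\le\tfrac12|x_{2m}|$, and it satisfies \eqref{res} with $c=\sqrt2$ and $\lambda=1/\sqrt2$. For the latter rule, $X_\rt=X_1=X_2=1$, $U_\rt=0$, $U_1=U_2=-1$ and $\theta=\tfrac12$. With $\gamma=2$, formula \eqref{sol} yields
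\[
S_\rt=\tfrac98,\qquad L_\rt=0,\qquad S_1=S_2=\tfrac54,\qquad L_1=L_2=-1.
\]
The resulting gains $K_\rt=0$ and $K_1=K_2=-\tfrac45$ are stabilizing for every weight rule.
\end{Example}

\subsection{Prescribed Period and Gains}
The proof of \cite[Lemma 3]{ASE} contains a further fact. If $x^TP_0x$ decreases from the root to every leaf of a given tree, then the LMIs can be solved with the same period, the same gains and the same $P_0$. This also holds for a simple reason. Define $\Psi_\rt=\I$ and $\Psi_{wi}=G_{w,i}\Psi_w$, so that $z_w=\Psi_wz_\rt$ in \eqref{tree}.

\begin{lemma}\label{lem:fixed}
Fix $N\ge1$, gains $K_w$, $|w|<N$, and a symmetric matrix $P_0>0$. Then $\Psi_v^TP_0\Psi_v<P_0$ for all $|v|=N$ if and only if \eqref{lmi} has a solution with $S_\rt=P_0^{-1}$ and $L_w=K_wS_w$ for all $|w|<N$.
\end{lemma}
\begin{proof}
Given in Appendix \ref{app}.
\end{proof}

\begin{remark}
A matrix replacement lemma is needed when the forms $S_w^{-1}$ are propagated backwards, because each node must dominate one form for each of its children. When the matrices $S_w$ are propagated forwards, each inner node must dominate only the one matrix that comes from its parent.
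\end{remark}

\section{Constrained Systems and Periodic Invariance}
Suppose now that the plant has to satisfy
\begin{equation}\label{con}
Fx_t+Eu_t\le\mathbf{1},
\end{equation}
where $F\in\mathbb{R}^{n_c\times n_x}$, $E\in\mathbb{R}^{n_c\times n_u}$ and $\mathbf{1}$ is the vector of ones. As in \cite{ASE}, a set is \emph{robust periodic invariant} with period $N$ if every closed-loop trajectory that starts in it satisfies \eqref{con} for $0\le t<N$ and is back in it at time $N$. The following is \cite[Theorem 4]{ASE}.

\begin{theorem}\label{thm:con}
Let Assumption \ref{ass} hold and let $S_w,L_w$ solve \eqref{lmi}. Suppose that for each $|w|<N$ there is a symmetric matrix $H_w\in\mathbb{R}^{n_c\times n_c}$, with all diagonal entries at most $1$, such that
\begin{equation}\label{lmicon}
\begin{pmatrix} H_w & FS_w+EL_w\\ (FS_w+EL_w)^T & S_w\end{pmatrix}\ge0.
\end{equation}
Then, for the LITPC with the gains \eqref{gains} and any weight rule, the ellipsoid $\mathcal{P}_0=\{x:\ x^TS_\rt^{-1}x\le1\}$ is robust periodic invariant with period $N$. This controller is robustly exponentially stabilizing, and \eqref{con} holds for all $t\ge0$ whenever $x_0\in\mathcal{P}_0$.
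\end{theorem}
\begin{proof}
Given in Appendix \ref{app}.
\end{proof}

\section{Conclusion}
The LMI characterization in \cite{ASE} of the unconstrained polytopic systems that are stabilizable by an LITPC was proven by elementary means. For a sufficiently long period, the Gram matrices of the trajectories of any causal, robustly exponentially stabilizing controller solve the LMIs once multiples of the identity are added to them. Conversely, a solution defines norms that contract along each branch of the tree, and convexity transfers this contraction to the plant. The same norms give the sufficient conditions for periodic invariance under constraints.

\appendix
\section{Proofs}\label{app}
The first three proofs make up the whole proof of the main theorem.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:hull}}]
The claim holds for $k=0$ because $z_\rt=x_{mN}$. Suppose that it holds for some $k<N$, and let $t=mN+k$. Then admissible weights exist at time $t$. Whichever are selected,
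\[
x_{t+1}=\sum_{i\in\Gamma}\alpha_{t,i}\sum_{|w|=k}\beta_w(\bar A_i+\bar B_iK_w)z_w=\sum_{|w|=k}\sum_{i\in\Gamma}\beta_w\alpha_{t,i}\,z_{wi}.
\]
The coefficients $\beta_w\alpha_{t,i}$ are nonnegative and sum to one, which proves the claim for $k+1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:gram}}]
The matrices $S_w$ in \eqref{sol} are positive definite because $\varepsilon_{|w|}>0$. Let $v$ be a leaf. By \eqref{res}, each of the $n_x$ columns of $X_v$ has norm at most $c\lambda^N$, so $X_vX_v^T\le\theta\I$. Since $\varepsilon_N=1-\theta$,
\[
S_v=S_\rt=(1+\varepsilon_0)\I\ \ge\ X_vX_v^T+\varepsilon_N\I.
\]
Now let $|w|=k<N$ and $i\in\Gamma$. We have $S_{wi}\ge X_{wi}X_{wi}^T+\gamma\varepsilon_k\I$, by the last display if $k=N-1$ and with equality otherwise. By \eqref{resp}, $\bar A_iS_w+\bar B_iL_w=X_{wi}X_w^T+\varepsilon_k\bar A_i$. Therefore
\[
M_{w,i}\ \ge\
\begin{pmatrix}X_w\\ X_{wi}\end{pmatrix}\begin{pmatrix}X_w\\ X_{wi}\end{pmatrix}^{T}
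+\varepsilon_k\begin{pmatrix}\I&\bar A_i^T\\ \bar A_i&\gamma\I\end{pmatrix}\ >\ 0.
\]
Here the first summand is positive semi-definite, and the second is positive definite by \eqref{schur} because $\bar A_i\bar A_i^T<\gamma\I$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
An LITPC with a weight rule is causal, so A implies B. Lemma \ref{lem:gram} shows that B implies C, and its condition $\theta<1$ is the stated bound on $N$. It remains to show that the gains \eqref{gains} are stabilizing for every weight rule, which also proves that C implies A.

Define the norms $\|x\|_w=(x^TS_w^{-1}x)^{1/2}$ for $|w|\le N$. The lower left block of $M_{w,i}$ is $G_{w,i}S_w$, so \eqref{schur} gives $G_{w,i}^TS_{wi}^{-1}G_{w,i}<S_w^{-1}$. These inequalities are strict and finite in number. Hence there is $\rho\in(0,1)$ with $\|G_{w,i}x\|_{wi}\le\rho\|x\|_w$ for all $x$, all $|w|<N$ and all $i\in\Gamma$. Every tree \eqref{tree} thus satisfies
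\begin{equation}\label{decay}
\|z_w\|_w\le\rho^{|w|}\|z_\rt\|_\rt,\qquad |w|\le N.
\end{equation}
By \eqref{leaf}, all leaves carry the norm $\|\cdot\|_\rt$. Lemma \ref{lem:hull} and the convexity of this norm give
\begin{equation}\label{period}
\|x_{(m+1)N}\|_\rt\le\rho^N\|x_{mN}\|_\rt,\qquad m\ge0.
\end{equation}
Choose $b\ge1$ with $b^{-1}\|x\|\le\|x\|_w\le b\|x\|$ for all $x$ and all $|w|\le N$. For $t=mN+k$ with $0\le k<N$, Lemma \ref{lem:hull}, \eqref{decay} and \eqref{period} give, in this order,
\[
\|x_t\|\le\max_{|w|=k}\|z_w\|\le b\rho^k\|x_{mN}\|_\rt\le b^2\rho^t\|x_0\|.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:fixed}}]
If such a solution exists, then \eqref{decay} holds for every root $z_\rt$. At the leaves it gives $\Psi_v^TP_0\Psi_v\le\rho^2P_0<P_0$.

Conversely, for $\varepsilon\ge0$ define
\[
R_\rt=P_0^{-1},\qquad R_{wi}=G_{w,i}R_wG_{w,i}^T+\varepsilon\I,\qquad |w|<N,\ i\in\Gamma.
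\]
For $\varepsilon=0$, each leaf satisfies $R_v=\Psi_vP_0^{-1}\Psi_v^T<P_0^{-1}$, by the hypothesis and \eqref{schur}. By continuity, we can fix $\varepsilon>0$ such that $R_v<P_0^{-1}$ still holds at all leaves. Set $S_w=R_w>0$ and $L_w=K_wS_w$ for $|w|<N$. On every branch, $G_{w,i}S_wG_{w,i}^T<R_{wi}\le S_{wi}$, and \eqref{lmi} follows from \eqref{schur}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:con}}]
Stability is part of Theorem \ref{thm:main}. Let $x_0\in\mathcal{P}_0$. By \eqref{period}, $x_{mN}\in\mathcal{P}_0$ for all $m\ge0$, so by \eqref{decay} every stored tree satisfies $\|z_w\|_w\le1$. For $|w|<N$ and $1\le r\le n_c$, evaluate the quadratic form of \eqref{lmicon} at the vector with blocks $e_r$ and $-S_w^{-1}z_w$. This gives
\[
2e_r^T(F+EK_w)z_w\le e_r^TH_we_r+\|z_w\|_w^2\le2.
\]
Hence $Fx_t+Eu_t=\sum_{|w|=k}\beta_w(F+EK_w)z_w\le\mathbf{1}$ for every $t=mN+k$ with $0\le k<N$.
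\end{proof}

\end{document}
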